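# Geometric or 1/k: The Optimal Rate of Linear Distributed Optimization Algorithms on Every Additive-Noise Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear distributed algorithms transmit uncoded combinations of gradients and received vectors. Under additive communication noise of fixed variance, their best known mean square rate for smooth, strongly convex problems is $\mathcal O(k^{-1})$, even with exact gradients. We determine when this rate is necessary, for every strongly connected linear network with bounded transmit power and arbitrary noise correlation among the receivers. A rank test on the channel separates two cases. If the test is passed, a linear algorithm converges geometrically at every signal-to-noise ratio, in mean square and almost surely. Otherwise the optimal rate is $\Theta(k^{-1})$, and we find the exact energy constant for averaging. When the noise is attached to the senders, as in the analysis of VRA-DGT, we also determine the optimal energy exponent for averaging up to a universal factor. It is given by a toughness parameter of the bipartite double cover of the graph.

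**Key words.** distributed optimization, inexact communication, transmit energy, lower bounds

## 1 Introduction

Agents that cooperate over a physical medium receive distorted versions of each other's messages. We study $n\ge2$ agents who solve

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where only agent $i$ can evaluate $\nabla f_i$. In slot $k$, agent $i$ transmits row $u_{i,k}$ of a matrix $\mathbf u_k\in\mathbb R^{n\times d}$, and the network returns

$$\mathbf r_k=\mathbf H\mathbf u_k+\mathbf B\zeta_k\in\mathbb R^{m\times d}.\tag{2}$$

Here $\mathbf H,\mathbf B$ are known matrices and $\zeta_k$ is centered noise of level $\sigma>0$. The rows of $\mathbf r_k$ are divided among the agents, and each agent sees only its own. On a connected undirected graph $\mathcal G$, this covers three familiar models.

- *Node noise:* all neighbors of $j$ receive the same vector $u_{j,k}+\zeta_{j,k}$, which $j$ does not observe. Here $\mathbf B=\mathbf H$.
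- *Link noise:* each directed link adds its own noise. Here $\mathbf B=\mathbf I$.
- *Aggregated node noise:* agent $i$ observes only a weighted sum of the vectors $u_{j,k}+\zeta_{j,k}$ of its neighbors.

Most algorithms for these models average the noise out. For consensus, Rajagopal and Wainwright [2] analyze damped updates under node and link noise, and Noorshams and Wainwright [3] improve the dependence on the graph. For gradient descent, Srivastava and Nedić [4] prove almost sure convergence, and Reisizadeh et al. [5] obtain the rate $\mathcal O(k^{-1/2})$. Pu [6] and Wang and Başar [7] make gradient tracking robust to noise. Zhao et al. [8] reach $\mathcal O(k^{-1+\delta})$ by variance-reduced aggregation (VRA). The VRA-DGT algorithm of Zhao and Liu [1] attains $\mathcal O(k^{-1})$ in mean square and $\mathcal O(k^{-b}\ln k)$, $b<1$, almost surely under node noise. Power control is studied in [9, 10], and Jha et al. [11] prove lower bounds for analog optimization over a single channel.

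Geometric rates are known when a sender learns what was received. This underlies the feedback scheme of Elias, Schalkwijk and Kailath [12, 13] and quantized consensus with shared copies [14, 15]. With independent noise on the feedback link, linear feedback codes achieve no positive rate [16]. Gastpar et al. [17] show that perfectly correlated noises can greatly increase the value of feedback, but their gain requires noiseless feedback. Digital coding offers a different route to reliable computation [18], and our lower bounds do not apply to it.

For stochastic gradients, $k^{-1}$ is a statistical limit. VRA-DGT has the same rate with exact gradients, which leads to our question: **on which networks does communication noise alone force the rate $k^{-1}$ on such algorithms?** The analysis in [1] puts no limit on the size of messages, so amplification alone could give any rate. We therefore impose a power limit $\mathbb E\|u_{i,k}\|^2\le P$. We call $\max_i\sum_k\mathbb E\|u_{i,k}\|^2$ the *energy*.

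An *averaging problem* has $f_i(x)=\frac\mu2\|x-\theta_i\|^2$. An algorithm is *linear* if, on these problems, everything agent $i$ transmits or outputs is a prescribed affine function of $\theta_i$ and its earlier receptions. Unlimited memory and time-varying matrix coefficients are allowed. The methods of [1, 6, 7, 8] are linear, as are ours. Our contributions are the following.

(i) We define a resistance $\varrho(\mathbf H,\mathbf B)\ge0$ whose vanishing is a rank test. If $\varrho=0$, the algorithm Ledger-AG converges geometrically for every $P>0$. If $\varrho>0$, the optimal rate of linear algorithms is $\Theta(k^{-1})$. The test can be passed even when no agent observes its own noise and no two agents observe the same signal.

(ii) On every network, the least energy with which a linear algorithm averages data of size $R$ to mean square error $\varepsilon^2$ is $(\Gamma+o(1))\sigma^2R^2/\varepsilon^2$. The constant $\Gamma$ is the value of an explicit semidefinite program.

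(iii) For node noise with $\varrho=0$, that energy is $\Theta(\tau\sigma^2\ln(R/\varepsilon))$ as $\varepsilon\to0$, with universal constants, where $\tau$ is the graph parameter (10). The upper bound comes from a second algorithm, Echo-AG, which also solves (1) at the accelerated rate.

Section 2 describes the algorithms. Section 3 proves their rates and the lower bounds, and Section 4 evaluates the results on examples. The lemmas are proved in the appendices.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the spectral norm, and $\|v\|_{\mathbb E}:=(\mathbb E\|v\|^2)^{1/2}$. Coordinate vectors are $e_i$, and a bar denotes the average over agents. The subscript $[i]$ selects the rows observed by agent $i$, and $h_{ij}:=(\mathbf He_j)_{[i]}$. The graph $\mathcal G$ has neighborhoods $\mathcal N_i\not\ni i$, diameter $D$ and maximum degree $\Delta$.

**Table 1. Main symbols.**

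| Symbol | Meaning |
|---|---|
| $\kappa=L/\mu$, $R$ | Condition number and problem size (Assumption 1) |
| $\psi_{i,t}$ | Local gradient step at iteration $t$ |
| $A_t$, $\delta_t$ | Increment bound and tracking tolerance |
| $V$, $a$ | Scale and energy budget of a message |
| $\varrho$, $\tau$, $\Gamma$ | Network parameters (8), (10), (13) |

## 2 Ledger-AG and Echo-AG Algorithms

Both algorithms run Nesterov's accelerated gradient method [19] on top of a routine that tracks averages.

> **Algorithm 1 (Ledger-AG and Echo-AG).**
>
> **Require:** $x_{i,-1}=x_{i,0}=\psi_{i,-1}=0$, $\beta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$, $\gamma=1-\frac1{4\sqrt\kappa}$, $R_t=2R\gamma^t$, $A_t=16\sqrt nR_t$, $\delta_t=\frac{R_{t+1}}{40\kappa}$.
>
> **For** $t=0,1,\dots$, each agent $i$ does the following.
>
> 1. Set $y_{i,t}=x_{i,t}+\beta(x_{i,t}-x_{i,t-1})$.
> 2. Set $\psi_{i,t}=y_{i,t}-\nabla f_i(y_{i,t})/L$.
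> 3. Call the ledger or echo routine with input $\psi_{i,t}$, and obtain $x_{i,t+1}$.

The task of **Step 3** is to turn the bound

$$\|\psi_{i,t}-\psi_{i,t-1}\|_{\mathbb E}\le A_t\quad\text{for all }i\tag{3}$$

into the guarantee

$$\|x_{i,t+1}-\bar\psi_t\|_{\mathbb E}\le\delta_t\quad\text{for all }i.\tag{4}$$

To *send* $v$ at scale $V$ with budget $a$, agent $j$ transmits $\sigma\sqrt{a/N}\,v/V$ in each of $N=\lceil a\sigma^2/P\rceil$ slots. The receivers average these slots and undo the gain. If the other agents are silent, the result is

$$\hat{\mathbf r}=\mathbf He_jv^\top+\mathbf B\hat\zeta.\tag{5}$$

To *relay* $v$ at scale $V$, fix a spanning tree directed away from its owner, whose arcs $p\to i$ satisfy $h_{ip}\ne0$. In the order of the tree, each agent $p$ sends its estimate of $v$ at scale $2V$. Each child $i$ adopts the estimate $\hat{\mathbf r}_{[i]}^\top h_{ip}/\|h_{ip}\|^2$.

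**The ledger routine.** A *ledger* is an $n\times d$ matrix whose $i$-th row is stored by agent $i$. To *book* a channel use $\mathbf r=\mathbf H\mathbf u+\mathbf B\zeta$ with weight $w\in\mathbb R^m$, each agent $i$ adds

$$\mathbf r_{[i]}^\top w_{[i]}-(\mathbf H^\top w)_i\,u_i\tag{6}$$

to its row. The sum of the rows changes by exactly $\zeta^\top\mathbf B^\top w$, whatever was transmitted. Apart from noise, the ledger changes by $\mathbf M(w)\mathbf u$, where

$$\mathbf M(w):=\big[w_{[i]}^\top h_{ij}\big]_{i,j}-\operatorname{diag}(\mathbf H^\top w).\tag{7}$$

Define the resistances

$$\varrho_{jl}:=\min\Big\{\sum_{p=1}^n\|\mathbf B^\top w_p\|^2:\ \sum_{p=1}^n\mathbf M(w_p)e_p=e_l-e_j\Big\},\qquad\varrho:=\max_{j,l}\varrho_{jl},\tag{8}$$

and fix minimizers $w_p^{jl}\in\mathbb R^m$. Thus $\varrho_{jl}$ measures the noise added to the row sum when a vector is moved from row $j$ to row $l$.

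The routine keeps $n$ ledgers, initially zero. Ledger $l$ has rows $q_i^l$, and the aim is to collect its sum at agent $l$. A *sweep* at scale $V$ has two stages, with the same budget for all sends.

- For each pair $j\ne l$, relay $q_j^l$ at scale $V$.
- For each pair $j\ne l$ and each $p$ in turn, agent $p$ sends its estimate of $q_j^l$ at scale $2V$. The result (5) is booked in ledger $l$ with weight $w_p^{jl}$.

In call $t$, agent $i$ adds $(\psi_{i,t}-\psi_{i,t-1})/n$ to its row of every ledger. The agents then sweep at the scales $V_{t,s}=3A_t2^{-s}$ for $0\le s<\lceil\log_2(6nA_t/\delta_t)\rceil$, and return $x_{l,t+1}=q_l^l$. For a run of $T$ calls the budgets are

$$a_{t,s}=a_0+16n\varrho\,V_{t,s}V_{\rm sum}/\delta_{T-1}^2,\qquad V_{\rm sum}:=\sum_{t<T}\sum_sV_{t,s},\tag{9}$$

with $a_0$ from Lemma 2. If $\varrho=0$, no horizon is needed.

**The echo routine.** This cheaper routine is for node noise on a non-bipartite graph. Let agent $i$ hold a target $v$, and let a neighbor $j$ act as its *mirror*. Suppose that $i$ and some other neighbors of $j$ store the same copy $\hat v$. An *echo step* with parameters $(V,b)$ is as follows.

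- Agent $i$ sends $v-\hat v$ at scale $V$ with budget $b$.
- Agent $j$ sends what it obtained at scale $V\sqrt{1+1/b}$ with budget $1/b$.
- Each owner of $\hat v$ adds $\eta:=b/(1+b)^2$ times what it obtained from $j$.

The copies stay identical because all neighbors of $j$ hear the same noise. This is the recursion of [12, 13], with the mirror taking the place of noiseless feedback.

The *double cover* $\tilde{\mathcal G}$ has a holder vertex $i$ and a mirror vertex $i'$ for each agent, and $i$ is adjacent to $j'$ when $j\in\mathcal N_i$. Let $c(J)$ be its number of components after the mirrors $j'$, $j\in J$, are deleted. Set

$$\tau:=\max_{J\ne\emptyset}\frac{c(J)-1}{|J|}.\tag{10}$$

This is a one-sided version of the reciprocal toughness of $\tilde{\mathcal G}$.

Fix $a>0$ and a spanning tree $\mathcal T$ of $\tilde{\mathcal G}$. Let $\mathcal T'$ be its image under the exchange $i\leftrightarrow i'$, and root both trees at holder $1$. In call $t$, a *job* consists of $S=\lceil2\eta^{-1}\ln(6nA_t/\delta_t)\rceil$ echo steps at the scales $3A_t(1-\eta)^{s/2}$, $0\le s<S$, where $\eta=a/(1+a)^2$. Copies start at zero and are kept between calls.

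- *Upward jobs, deepest first.* A holder $i\ne1$ shares a copy $\hat s_i$ with its grandparent $\pi(i)$ in $\mathcal T$. It uses its parent as mirror, $b=a$, and the target $s_i=\psi_{i,t}/n+\sum_{l:\pi(l)=i}\hat s_l$. Finally the root forms $s_1$ and sets $x_{1,t+1}=s_1$.
- *Downward jobs, shallowest first.* For each mirror $j'$, its parent $i$ in $\mathcal T'$ shares one copy with the children of $j'$. It uses the mirror $j$, $b=1/a$, and the target $x_{i,t+1}$. Each child $l$ returns this copy as $x_{l,t+1}$.

## 3 Convergence Analysis

We begin with the assumptions and the properties of the network parameters.

**Assumption 1 (objective function).** Each $\nabla f_i$ is $L$-Lipschitz, $f$ is $\mu$-strongly convex with minimizer $x^*$, and $\frac1n\sum_i\|\nabla f_i(0)\|^2\le\mu^2R^2$.

As in [1], the local functions need not be convex. For averaging, the last condition reads $\frac1n\sum_i\|\theta_i\|^2\le R^2$.

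**Assumption 2 (network).** The directed graph with an arc $j\to i$ whenever $h_{ij}\ne0$ is strongly connected.

**Assumption 3 (noise).** Let $\mathcal F_k=\sigma(\zeta_1,\dots,\zeta_k)$. Then $\mathbb E[\zeta_k|\mathcal F_{k-1}]=0$, and $\mathbb E[\|\zeta_k^\top z\|^2|\mathcal F_{k-1}]\le\sigma^2\|z\|^2$ for every fixed vector $z$.

The noise assumption of [1], with variance bound $\sigma_\zeta^2$, implies this with $\sigma^2=n\sigma_\zeta^2$. The echo routine uses only coordinate vectors $z$, so $\sigma=\sigma_\zeta$ suffices for it. The noise in (5) is conditionally centered and satisfies

$$\mathbb E\|\hat\zeta^\top z\|^2\le V^2\|z\|^2/a.\tag{11}$$

We call a send *admissible* if $\|v\|_{\mathbb E}\le V$. An admissible send respects the power limit and uses energy at most $a\sigma^2$.

For $\phi\in\mathbb R^n$, let $\mathbf C(\phi)$ be the $m\times n$ matrix with blocks $(\phi_i-\phi_j)h_{ij}$. By (7),

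$$\phi^\top\mathbf M(w)=w^\top\mathbf C(\phi).\tag{12}$$

Let $\Gamma$ be the infimum of $\max_l\sum_s\|\mathbf B^\top w_s^l\|^2$ over finite families $w_s^l\in\mathbb R^m$, $\mathbf U_s\in\mathbb R^{n\times n}$ such that, for all $l$ and $j$,

$$\sum_s\mathbf M(w_s^l)\mathbf U_s=\frac{e_l\mathbf 1^\top-\mathbf I}{n},\qquad n\sum_s\mathbf U_s^\top e_je_j^\top\mathbf U_s\preceq\mathbf I.\tag{13}$$

This is a semidefinite program in $\sum_sz_sz_s^\top$, where $z_s$ lists the entries of $(w_s^1,\dots,w_s^n,\mathbf U_s)$.

**Proposition 1.** *Under Assumption 2, the resistances are finite and*

$$\varrho_{jl}=\max\{(\phi_l-\phi_j)^2:\ \mathbf C(\phi)=\mathbf B\mathbf X,\ \|\mathbf X\|\le1\}.\tag{14}$$

*In particular, $\varrho=0$ if and only if the following **rank test** is passed: the only vectors $\phi$ with $\operatorname{range}\mathbf C(\phi)\subseteq\operatorname{range}\mathbf B$ are the constant ones. Moreover,*

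$$\varrho/n^2\le\Gamma\le\max_l\frac1n\sum_j\varrho_{jl}.$$

*Proof.* Let $p\to i$ be an arc. The vector $w$ that equals $h_{ip}/\|h_{ip}\|^2$ on block $i$ and vanishes elsewhere gives $\mathbf M(w)e_p=e_i-e_p$. Summing along a path shows that the least squares problem (8) is feasible.

If $\mathbf C(\phi)=\mathbf B\mathbf X$, then (12) gives

$$\phi_l-\phi_j=\sum_p(\mathbf B^\top w_p^{jl})^\top\mathbf Xe_p,$$

so $|\phi_l-\phi_j|\le\sqrt{\varrho_{jl}}\|\mathbf X\|$. Conversely, the Lagrange condition for (8) provides $\phi$ with $\mathbf B\mathbf B^\top w_p^{jl}=\mathbf C(\phi)e_p$ for all $p$. Taking $\mathbf Xe_p=\mathbf B^\top w_p^{jl}$ yields $\phi_l-\phi_j=\|\mathbf X\|^2=\varrho_{jl}$. This proves (14) after normalization.

The second constraint in (13) gives $\sum_s\|\mathbf U_s\theta\|^2\le\|\theta\|^2$ for $\theta\in\mathbb R^n$. Multiply the first constraint by $\phi^\top$ and $\theta$, and apply (12) and Cauchy–Schwarz. Whenever $\mathbf C(\phi)=\mathbf B\mathbf X$, we obtain

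$$\tfrac1n|\phi_l\mathbf 1^\top\theta-\phi^\top\theta|\le\sqrt\Gamma\,\|\mathbf X\|_2\|\theta\|.\tag{15}$$

With $\theta=e_j$ and (14), this gives $\Gamma\ge\varrho/n^2$. For the upper bound, use the family indexed by $s=(j,p)$ with $\mathbf U_s=e_pe_j^\top/\sqrt n$ and $w_s^l=w_p^{jl}/\sqrt n$. ∎

The second part of the next proposition is a case of a classical result on degree-constrained trees; see [22].

**Proposition 2.** *Let $\mathcal G$ be connected and non-bipartite. Then $2/3\le\tau\le\Delta-1$, and $\tilde{\mathcal G}$ has (i) a spanning tree of diameter at most $6D+2$, and (ii) a spanning tree whose mirror degrees are at most $\lceil\tau\rceil+1$.*

*Proof.* Some edge of $\mathcal G$ joins two vertices equidistant from agent $1$. Hence agent $1$ lies on an odd closed walk of length at most $2D+1$. It therefore reaches every agent by walks of both parities of length at most $3D+1$. So $\tilde{\mathcal G}$ is connected, and a breadth-first tree proves (i). Deleting all mirrors gives $\tau\ge(n-1)/n\ge2/3$. Deleting one mirror adds at most $\Delta-1$ components, so $\tau\le\Delta-1$.

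Put $g=\lceil\tau\rceil+1$, and let $E$ be the edge set of $\tilde{\mathcal G}$. Let $r_1$ be the graphic rank on $E$, and $r_2$ the rank of the partition matroid allowing $g$ edges at each mirror. Given $F\subseteq E$, let $J$ index the mirrors with at least $g$ edges in $F$. Let $F_0$ be the edges of $F$ at the other mirrors. Then

$$r_2(F)=g|J|+|F_0|,\qquad r_1(E\setminus F)+|F_0|\ge2n-|J|-c(J).$$

Thus $r_1(E\setminus F)+r_2(F)\ge2n-c(J)+(g-1)|J|\ge2n-1$. Lemma 6 in Appendix B gives a common independent set of size $2n-1$, which proves (ii). ∎

Four lemmas control the errors. In Lemmas 2 and 3, $A_t$ and $\delta_t$ may be any positive numbers with $\delta_0\le A_0$ and $\delta_t\le\delta_{t-1}\le A_t$. We call a routine *valid* if, whenever (3) holds in calls $0,\dots,t$, those calls satisfy (4) and make only admissible sends.

**Lemma 1 (relay error).** *Under Assumptions 2 and 3 there is $c_0=c_0(\mathbf H,\mathbf B)$ with the following property. If $\|v\|_{\mathbb E}\le V$ and $a\ge c_0^2$, a relay of $v$ makes only admissible sends, and each estimate $\tilde v$ satisfies $\|\tilde v-v\|_{\mathbb E}\le c_0V/\sqrt a$.*

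*Proof.* See Appendix A.1.

**Lemma 2 (ledger tracking error).** *Under Assumptions 2 and 3 there is $a_0=a_0(\mathbf H,\mathbf B)\ge1$ for which the ledger routine is valid.*

*Proof.* See Appendix A.2.

**Lemma 3 (echo tracking error).** *Under node noise and Assumption 3, the echo routine is valid for every $\mathcal T$ and $a>0$.*

*Proof.* See Appendix A.3.

**Lemma 4 (optimality gap).** *Under Assumption 1, Algorithm 1 with a valid routine satisfies (3) in every call, and*

$$\mathbb E\|x_{i,t}-x^*\|^2\le5R^2\gamma^{2t}\quad\text{for all }i,t.\tag{16}$$

*Proof.* See Appendix A.4.

### 3.1 Convergence Rate in the Mean Square and Almost Sure Senses

The constants hidden in Theorems 1 and 2 are universal.

**Theorem 1.** *Suppose Assumptions 1–3 hold, and let $P>0$.*

*(i) A run of $T$ iterations of Ledger-AG respects the power limit and satisfies (16). It uses energy at most $\sigma^2K$ and at most $n(1+\sigma^2/P)K$ slots, where*

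$$K=\mathcal O\big(n^2a_0T\ln(2n\kappa)+n^4\kappa^3\varrho\,\gamma^{-2T}\big).$$

*(ii) If $\varrho=0$, the algorithm runs indefinitely with a fixed number of slots per iteration. Then (16) holds for all $t$, and $\|x_{i,t}-x^*\|^2=o(t^2\gamma^{2t})$ almost surely.*

*Proof.* **Part (i).** Lemmas 2 and 4 give (16) and admissibility. Each agent sends at most $2n^2$ times per sweep. A send with budget $a\ge1$ takes at most $a(1+\sigma^2/P)$ slots. Both cost bounds therefore hold with $K=2n^2\sum_{t,s}a_{t,s}$. Each call has $\mathcal O(\ln(2n\kappa))$ sweeps, while $V_{\rm sum}=\mathcal O(\sqrt{n\kappa}R)$ and $\delta_{T-1}=R\gamma^T/(20\kappa)$. Substituting in (9) bounds $K$.

**Part (ii).** All budgets equal $a_0$, and $A_t/\delta_t$ does not depend on $t$. By (16), the series $\sum_{t\ge1}t^{-2}\gamma^{-2t}\|x_{i,t}-x^*\|^2$ has finite expectation. Its terms therefore tend to zero almost surely. ∎

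**Theorem 2.** *Suppose Assumptions 1 and 3 hold with node noise on a connected non-bipartite graph, and let $P>0$. Echo-AG respects the power limit and satisfies the conclusions of Theorem 1(ii). For $\varepsilon\le R/2$, it reaches mean square error $\varepsilon^2$ in $T=\mathcal O(\sqrt\kappa\ln(R/\varepsilon))$ iterations. With $a=1$:*

*(i) the first tree of Proposition 2 requires $\mathcal O\big(D\Delta(1+\sigma^2/P)\,T\ln(2n\kappa)\big)$ slots;*

*(ii) the second tree requires energy $\mathcal O\big(\tau\sigma^2\,T\ln(2n\kappa)\big)$.*

*Proof.* The rates and admissibility follow from Lemmas 3 and 4 as before. Suppose $\mathcal T$ has diameter $\ell$ and mirror degrees at most $g$. In the upward pass, each agent is the sender of at most one job and the mirror of at most $g$. In the downward pass these bounds are exchanged. Hence one call uses energy at most

$$2(a+g/a)\,S\sigma^2.\tag{17}$$

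Different senders are received separately, so jobs at the same depth can run together. For $a=1$, one echo step of all these jobs takes at most $2g\lceil\sigma^2/P\rceil$ slots. There are $\mathcal O(\ell)$ depths, and $S=\mathcal O(\ln(2n\kappa))$. Proposition 2 now gives both claims. ∎

Theorem 2 concerns the noise model of VRA-DGT. On every non-bipartite graph it replaces both rates of [1] by geometric ones, at bounded power and with second moments only. Accelerated gradient descent on a noiseless spanning tree takes $\mathcal O(D\sqrt\kappa\ln(R/\varepsilon))$ rounds [21]. For bounded degree and fixed $P/\sigma^2$, the bound in (i) exceeds this only by the factor $\ln(2n\kappa)$.

### 3.2 Optimality of the Convergence Rates

In this subsection the entries of the $\zeta_k$ are independent $N(0,\sigma^2/d)$ variables, so Assumption 3 holds. Consider linear algorithms that use finitely many slots and whose outputs satisfy $\max_l\mathbb E\|x_l-\bar\theta\|^2\le\varepsilon^2$ whenever $\frac1n\sum_i\|\theta_i\|^2\le R^2$. Let $\mathcal E^*(\varepsilon)$ be the infimum of their worst-case energies on these problems. Any power limit can be met at the same energy by repetition.

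**Theorem 3.** *Under Assumption 2, for every $d\ge1$,*

$$\lim_{\varepsilon\to0}\varepsilon^2\mathcal E^*(\varepsilon)=\Gamma\sigma^2R^2.$$

The lower bound relates output noise to the effect of rescaling internal signals, in the spirit of Jackson's roundoff bounds for digital filters [23].

*Proof.* Constants in this proof may depend on the network. Let $\Theta$ be the matrix with rows $\theta_i$.

**Lower bound.** Take an algorithm with error at most $\varepsilon^2$ and energy at most $\mathcal E$. Write

$$x_l=\text{const}+T_l(\Theta)+\sum_kW_{l,k}(\mathbf B\zeta_k).$$

Here the linear map $W_{l,k}$ is the response to an arbitrary perturbation of $\mathbf r_k$. Let $U_k(\Theta)$ be the part of $\mathbb E\mathbf u_k$ that is linear in $\Theta$. For $\|\Theta\|^2\le nR^2$, comparing $\Theta$ with $-\Theta$ and using Jensen's inequality gives

$$\|T_l(\Theta)-\bar\theta\|\le\varepsilon,\qquad\sum_k\|e_j^\top U_k(\Theta)\|^2\le\mathcal E.\tag{18}$$

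Delete the constant terms from the agents' rules, and run the algorithm on $\Theta$ without noise. Multiply everything that agent $i$ holds, sends and receives by $\phi_i$. Each agent's rule is still satisfied. The new receptions differ from $\mathbf H$ times the new inputs by $\mathbf C(\phi)U_k(\Theta)$. We have thus described the run with data $\operatorname{diag}(\phi)\Theta$ and these perturbations, so

$$\phi_lT_l(\Theta)-T_l(\operatorname{diag}(\phi)\Theta)=\sum_kW_{l,k}\big(\mathbf C(\phi)U_k(\Theta)\big).\tag{19}$$

For $s=(k,\alpha,\alpha')$ with $1\le\alpha,\alpha'\le d$, define $w_s^l$ and $\mathbf U_s$ by

$$(w_s^l)^\top z=\frac{\sqrt{\mathcal E}}{R\sqrt d}\,e_\alpha^\top W_{l,k}(ze_{\alpha'}^\top),\qquad\mathbf U_s\theta=\frac R{\sqrt{\mathcal Ed}}\,U_k(\theta e_\alpha^\top)e_{\alpha'},$$

for $z\in\mathbb R^m$ and $\theta\in\mathbb R^n$. By (18), the second constraint in (13) holds. The variance of $x_l$ equals $\frac{\sigma^2R^2}{\mathcal E}\sum_s\|\mathbf B^\top w_s^l\|^2$, so the objective is at most $\varepsilon^2\mathcal E/(\sigma^2R^2)$.

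Apply (19) to $\Theta=\theta e_\alpha^\top$, take coordinate $\alpha$, and average over $\alpha$. Since $\phi$ and $\theta$ are arbitrary, (12) and (18) give

$$\sum_s\mathbf M(w_s^l)\mathbf U_s=\frac{e_l\mathbf 1^\top-\mathbf I}n+\mathcal O(\varepsilon/R).$$

The defect has zero column sums. It is therefore a combination, with coefficients $\mathcal O(\varepsilon/R)$, of the matrices

$$(e_i-e_1)e_j^\top=\sum_p\mathbf M(w_p^{1i})e_pe_j^\top.$$

For each $l$, we cancel it by appending at most $n^3$ indices $s$, with $w_s^l$ and $\mathbf U_s$ of size $\mathcal O(\sqrt{\varepsilon/R})$ and $w_s^{l'}=0$ for $l'\ne l$. Rescaling to restore the second constraint gives

$$\Gamma\le\big(1+\mathcal O(\varepsilon/R)\big)\Big(\frac{\varepsilon^2\mathcal E}{\sigma^2R^2}+\mathcal O(\varepsilon/R)\Big).$$

The constants do not depend on the algorithm, so the lower bound follows.

**Upper bound.** Fix $v>\Gamma$ and a family satisfying (13) with objective $v_0<v$. Constants may now depend on this family. Put $a=vR^2/\varepsilon^2$, and initialize $n$ ledgers to $\Theta/n$.

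First, relay each $\theta_j$ at scale $\sqrt nR$ with budget $a^{2/3}$. By Lemma 1, each agent $p$ obtains $\tilde\Theta_p$ with $\|\tilde\Theta_p-\Theta\|_{\mathbb E}=\mathcal O(Ra^{-1/3})$.

Second, for each $s$, all agents transmit at once. Agent $p$ transmits row $p$ of $\mathbf U_s\tilde\Theta_p$ with gain $\sigma\sqrt a/R$. The gain is undone, and the result is booked in each ledger $l$ with weight $w_s^l$. By (13), this uses energy $(1+o(1))a\sigma^2$ at most, and turns ledger $l$ into $e_l\bar\theta^\top+\mathcal O(Ra^{-1/3})$ in the norm $\|\cdot\|_{\mathbb E}$. By (6), its row sum differs from $\bar\theta$ by at most $R\sqrt{v_0/a}$ in that norm.

Third, relay the rows $j\ne l$ of ledger $l$ at scale $\mathcal O(Ra^{-1/3})$ with budget $a^{2/3}$. Agent $l$ adds their estimates to its own row and outputs the result. The error is at most $R\sqrt{v_0/a}+\mathcal O(Ra^{-2/3})$, which is below $\varepsilon$ for small $\varepsilon$. The relays use energy $o(a\sigma^2)$. Letting $v\downarrow\Gamma$ completes the proof. ∎

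**Corollary 1.** *Fix a network satisfying Assumption 2 and a power $P>0$. Let $\mathrm{err}_k$ be the least worst-case mean square error that a linear algorithm can attain in $k$ slots under Assumption 1. If the rank test is passed, $\mathrm{err}_k$ decays at least geometrically. Otherwise $\mathrm{err}_k=\Theta(k^{-1})$.*

*Proof.* The upper bounds follow from Theorem 1, since $K=\mathcal O(T+\varrho\gamma^{-2T})$ for fixed parameters. If the test fails, then $\Gamma>0$ by Proposition 1. As $k$ slots provide energy at most $Pk$, Theorem 3 gives $\liminf_kk\,\mathrm{err}_k\ge\Gamma\sigma^2R^2/P$. ∎

Thus no network has an intermediate optimal rate such as $k^{-2}$. The last theorem determines the energy cost in the geometric case under node noise.

**Theorem 4.** *Consider node noise on a connected non-bipartite graph. A linear algorithm with worst-case error $\varepsilon^2$ and energy $\mathcal E$ on the averaging problems satisfies*

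$$\varepsilon^2\ge\frac{R^2}{40n^2(1+4dn\mathcal E/\sigma^2)}\exp\Big(-\frac{\mathcal E}{\tau\sigma^2}\Big).\tag{20}$$

*Moreover, as $\varepsilon\to0$,*

$$\tau-o(1)\le\frac{\mathcal E^*(\varepsilon)}{\sigma^2\ln(R^2/\varepsilon^2)}\le2\big(1+(\tau+2)^{1/3}\big)^3+o(1).\tag{21}$$

*Proof.* **Upper bound.** Call the echo routine once, with inputs $\theta_i$, $A_0=\sqrt nR$ and $\delta_0=\varepsilon$. Use the tree of Proposition 2(ii), and take $g=\tau+2$ and $a=g^{1/3}$. Then $(a+g/a)/\eta=(1+a)^3$, and (17) gives the claim.

**Lower bound.** It suffices to prove (20), and we may assume $\varepsilon\le R/(2n)$. Let $J$ attain the maximum in (10). Every component counted by $c(J)$ contains a holder. The components therefore partition the agents into sets $\mathcal S_0,\dots,\mathcal S_p$ with $p=\tau|J|$. For $j\notin J$, the neighborhood $\mathcal N_j$ lies within one of these sets.

Fix $o\in\mathcal S_0$, and choose one agent in each of $\mathcal S_1,\dots,\mathcal S_p$. Give the chosen agents independent data, uniform on $[-R/\sqrt d,R/\sqrt d]^d$, and set all other data to zero. We show that the broadcasts of $J$ reveal all $p$ random vectors.

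Stack the transmissions of agent $j$ over all slots into $u_j$, and put $Y_j=u_j+\zeta_j$. Up to additive constants,

$$u_i=G_i\theta_i+\sum_{j\in\mathcal N_i}Q_{ij}Y_j,\qquad x_o=G\theta_o+\sum_{j\in\mathcal N_o}F_jY_j.$$

Set the remaining blocks of $Q$ and $F$ to zero. By causality $Q$ is nilpotent. Put $W=F(\mathbf I-Q)^{-1}$, so that

$$W_j=F_j+\sum_{l\in\mathcal N_j}W_lQ_{lj},\qquad x_o=\text{const}+G\theta_o+\sum_iW_iG_i\theta_i+W\zeta.$$

The variance of $x_o$ gives $\|W\|\le\varepsilon\sqrt d/\sigma$. For $i\ne o$, (18) gives $\|W_iG_i-\mathbf I/n\|_2\le\varepsilon/R$, and hence $\|(W_iG_i)^{-1}\|_2\le2n$.

Let $i$ be the chosen agent of a set $\mathcal S\ne\mathcal S_0$. In the sum $\sum_{l\in\mathcal S}W_lu_l$, the coefficient of $Y_j$ is $\sum_{l\in\mathcal S\cap\mathcal N_j}W_lQ_{lj}$. For $j\notin J$, it vanishes unless $\mathcal N_j\subseteq\mathcal S$. In that case $F_j=0$, and the coefficient equals $W_j$. Consequently,

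$$Z:=\sum_{l\in\mathcal S}W_lu_l-\sum_{j\notin J:\ \mathcal N_j\subseteq\mathcal S}W_jY_j=W_iG_i\theta_i+(\text{an affine function of }Y_J).$$

The definition of $Z$ gives $\|Z\|_{\mathbb E}\le2\|W\|\sqrt{n\mathcal E}+\varepsilon$. So $\theta_i$ can be estimated from $Y_J$ with mean square error at most

$$\lambda:=8n^2\varepsilon^2(1+4dn\mathcal E/\sigma^2).$$

A random vector in $\mathbb R^d$ with second moment at most $\lambda$ has differential entropy at most $\frac d2\ln(2\pi e\lambda/d)$ [24]. Each random datum has entropy $\frac d2\ln(4R^2/d)$. The mutual information therefore satisfies

$$I(\Theta;Y_J)\ge\frac{pd}2\ln\frac{2R^2}{\pi e\lambda}.$$

On the other hand, conditioning on all earlier noise in the chain rule gives $h(Y_J|\Theta)\ge h(\zeta_J)$. Applying the same entropy bound to each $Y_{j,k}$ yields

$$I(\Theta;Y_J)\le\frac d2\sum_{j\in J}\sum_k\ln\Big(1+\frac{\mathbb E\|u_{j,k}\|^2}{\sigma^2}\Big)\le\frac{d|J|\mathcal E}{2\sigma^2}.$$

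Since $p=\tau|J|$ and $2/(\pi e)>1/5$, we get $\lambda\ge\frac{R^2}5e^{-\mathcal E/(\tau\sigma^2)}$, which is (20). ∎

The ratio of the two constants in (21) is bounded over all graphs, and it tends to $2$ as $\tau\to\infty$. The proof also shows why echoing is needed: any fast linear algorithm makes the agents of $J$ rebroadcast data from the parts that they separate.

## 4 Examples

**Node noise.** Column $j$ of $\mathbf C(\phi)$ lies in $\operatorname{range}\mathbf H$ exactly when $\phi$ is constant on the agents that hear $j$. This also holds on directed graphs. So the rank test is passed exactly when the graph joining agents who hear a common sender is connected. For undirected $\mathcal G$, this means that $\mathcal G$ has an odd cycle.

An odd ring has $\tau\le1$, although its diameter grows with $n$. A star with one extra edge has diameter at most $2$, but deleting the central mirror shows that $\tau\ge n-3$. By Theorem 4, averaging on the second graph costs about $n$ times more energy as $\varepsilon\to0$.

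Now let $\mathcal G$ be bipartite with sides of sizes $n_+\ge n_-$. Up to a constant, a solution of $\mathbf C(\phi)=\mathbf H\mathbf X$ is $s$ times the indicator of one side, and $\mathbf X$ is diagonal with entries $\pm s$. By (14), $\varrho_{jl}$ is $1/n$ across the two sides and $0$ within a side. Proposition 1 gives $\Gamma\le n_+/n^2$. In (15), let $\phi=\theta$ be the indicator of the larger side and take $l$ on the other side. This gives the reverse inequality, so

$$\Gamma=n_+/n^2.$$

For the $10\times10$ grid used in the experiments of [1], $\Gamma=1/200$ under node noise.

**Aggregated node noise.** Here $\mathbf H=\mathbf B$ is the off-diagonal weight matrix, so agents observe only the weighted sums that VRA uses. The condition $\operatorname{range}\mathbf C(\phi)\subseteq\operatorname{range}\mathbf B$ says that $\operatorname{diag}(\phi)$ preserves $\ker\mathbf H^\top$.

Take a ring of $n\ge5$ agents, each joined with equal weights to its two nearest neighbors on either side. The eigenvalues of $\mathbf H$ are proportional to $(2\cos\omega-1)(\cos\omega+1)$ for $\omega\in\frac{2\pi}n\mathbb Z$. There are three cases.

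- If $n$ is odd, the kernel is trivial, and every $\phi$ preserves it.
- If $6\mid n$, the kernel is $\{z:z_{i+3}=-z_i\}$, and every $3$-periodic $\phi$ preserves it.
- Otherwise the kernel is spanned by $((-1)^i)_i$, and only constant $\phi$ preserve it.

Hence geometric convergence is possible exactly when $n\equiv2$ or $4\pmod6$. No two agents observe the same signal on these rings.

**Link noise.** If $\mathbf B=\mathbf I$, every $\phi$ satisfies the range condition, so the optimal rate is $\Theta(k^{-1})$. Suppose instead that weak link noise is added to a network with $\varrho=0$, so that $\mathbf B$ becomes $[\mathbf B,\ \nu\mathbf I]$. Reusing the old minimizers in (8) gives a new resistance of $\mathcal O(\nu^2)$. It is also at least $\nu^2\varrho(\mathbf H,\mathbf I)$. Thus $\Gamma=\Theta(\nu^2)$, and the size of the $k^{-1}$ term is set by the added noise.

**Conclusion.** For linear algorithms with exact gradients and bounded power, a rank test decides whether additive noise forces the rate $k^{-1}$. For averaging, we found the exact energy constant when the test fails. Under node noise, we found the energy exponent up to a universal factor when it is passed. The algorithms require knowledge of the network and of $\mu,L,R,\sigma$, and Ledger-AG is not designed to be efficient in $n$. The exact constant in (21) and the optimal dependence of the energy on $\kappa$ remain open.

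## Appendix A: Proofs of Lemmas 1–4

All sizes of random vectors in this appendix refer to $\|\cdot\|_{\mathbb E}$.

**A.1. Proof of Lemma 1.** By (11), a hop $p\to i$ adds an error of size at most

$$\frac{2V}{\sqrt a}\cdot\frac{\|\mathbf B_{[i]}^\top h_{ip}\|}{\|h_{ip}\|^2}.$$

Let $c_0$ be $2n$ times the maximum of the second factor over all arcs. Then every accumulated error is at most $c_0V/\sqrt a\le V$. Hence every estimate has size at most $2V$, and all sends are admissible. ∎

**A.2. Proof of Lemma 2.** Consider a sweep at scale $V$ with budget $a\ge c_0^2$, and suppose that $\|q_j^l\|_{\mathbb E}\le V$ for all $j\ne l$. Its sends are admissible by Lemma 1. If the estimates were exact and the bookings noiseless, (8) would change each row $i\ne l$ of ledger $l$ to

$$q_i^l+\sum_{j\ne l}(e_l-e_j)_i\,q_j^l=0.$$

The actual new row is thus a fixed linear combination of relay errors and booking noises. By Lemma 1 and (11), its size is at most $c_1V/\sqrt a$ for some $c_1=c_1(\mathbf H,\mathbf B)$. With $a_0=\max\{1,c_0^2,4c_1^2\}$, it is at most $V/2$.

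We argue by induction on $t$. After the increments of call $t$ are added, each row $j\ne l$ of ledger $l$ has size at most $A_t/n+\delta_{t-1}/(2n)\le3A_t$. The second term is absent for $t=0$. The sweeps reduce this size to at most $\delta_t/(2n)$.

By (6), the row sum of ledger $l$ equals $\bar\psi_t$ plus all the terms $\hat\zeta^\top\mathbf B^\top w_p^{jl}$ booked so far. These vanish if $\varrho=0$. Otherwise they are martingale differences. By (9) and (11), their sum has second moment at most

$$\sum_{t'\le t}\sum_s\frac{4n\varrho V_{t',s}^2}{a_{t',s}}\le\frac{\delta_{T-1}^2}4.$$

Therefore $\|q_l^l-\bar\psi_t\|_{\mathbb E}\le\delta_{T-1}/2+(n-1)\delta_t/(2n)\le\delta_t$. ∎

**A.3. Proof of Lemma 3.** Consider an echo step with gap $z=v-\hat v$ of size at most $V$. The mirror obtains $z+\xi$, and its neighbors obtain $z+\xi+\xi'$. The three terms are orthogonal in mean square, and (11) gives

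$$\mathbb E\|\xi\|^2\le V^2/b,\qquad\mathbb E\|\xi'\|^2\le V^2(1+b).$$

In particular both sends are admissible. The new gap is $(1-\eta)z-\eta(\xi+\xi')$. Since $1/b+1+b=1/\eta-1$, its second moment is at most

$$\big[(1-\eta)^2+\eta^2(1/\eta-1)\big]V^2=(1-\eta)V^2.$$

The value of $\eta$ is the same for $b=a$ and $b=1/a$. So a job with initial gap at most $3A_t$ ends with gap at most $\delta_t/(2n)$.

We check the initial gaps by induction over the jobs. Define the *ideal value* of a downward job to be $\bar\psi_t$. For the upward job of $i$, define it as $\frac1n\sum_l\psi_{l,t}$, summed over the holders in the subtree of $i$. By (3), an ideal value changes by at most $A_t$ between calls.

There are fewer than $2n$ jobs in a call. Each target and each updated copy differs from its ideal value by a sum of final gaps of distinct completed jobs, hence by at most $\delta_t$. The initial gap is therefore at most $\delta_t+A_t+\delta_{t-1}\le3A_t$, where the last term is absent for $t=0$. The same bound on targets and copies gives (4). ∎

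**A.4. Proof of Lemma 4.** We use an inexact acceleration argument in the manner of [20]. Put $c_{-1}=c_0=0$ and $c_{t+1}=\bar\psi_t$, and let $\mathcal L$ be the potential of Lemma 5. We prove by induction that

$$\|\mathcal L(c_t,c_{t-1})\|_{\mathbb E}\le R_t,\qquad\|x_{i,t}-c_t\|_{\mathbb E}\le\frac{R_t}{40\kappa}.\tag{22}$$

Assumption 1 gives $\|\nabla f(0)\|\le\mu R$. Hence $\|x^*\|\le R$ and $\frac2\mu(f(0)-f(x^*))\le R^2$, so (22) holds at $t=0$. Also $\|\psi_{i,0}\|\le\sqrt nR\le A_0$.

Suppose (22) holds up to $t$. Then $\|x_{i,s}-x^*\|_{\mathbb E}\le\frac{41}{40}R_s$ for $-1\le s\le t$, which implies (16) up to $t$. Since $\beta\le1$ and $R_{s-1}\le\frac43R_s$, we get $\|y_{i,s}-x^*\|_{\mathbb E}\le\frac{10}3\cdot\frac{41}{40}R_s$ for $0\le s\le t$. The map $y\mapsto y-\nabla f_i(y)/L$ is $2$-Lipschitz. Thus, for $t\ge1$,

$$\|\psi_{i,t}-\psi_{i,t-1}\|_{\mathbb E}\le2\cdot\tfrac{10}3\cdot\tfrac{41}{40}\cdot\tfrac73R_t\le16R_t\le A_t.$$

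So (3) holds, and (4) gives the second part of (22) at $t+1$.

Let $y=c_t+\beta(c_t-c_{t-1})$ and $c^+=y-\nabla f(y)/L$. By (22),

$$\|c_{t+1}-c^+\|_{\mathbb E}\le2\max_i\|y_{i,t}-y\|_{\mathbb E}\le\frac{20}3\cdot\frac{R_t}{40\kappa}=\frac{R_t}{6\kappa}.$$

Lemma 5 now yields

$$\|\mathcal L(c_{t+1},c_t)\|_{\mathbb E}\le\Big(1-\frac1{2\sqrt\kappa}+\frac{\sqrt2}{6\sqrt\kappa}\Big)R_t\le R_{t+1}.\qquad∎$$

## Appendix B: Technical Results

The first lemma is the standard potential estimate for Nesterov's method; see [25]. We include the proof because we apply it to arbitrary pairs of points.

**Lemma 5.** *Let $f$ be $L$-smooth and $\mu$-strongly convex, and define*

$$\mathcal L(c,c'):=\Big[\tfrac2\mu\big(f(c)-f(x^*)\big)+\|c'+\sqrt\kappa(c-c')-x^*\|^2\Big]^{1/2}.$$

*Then $\mathcal L(c,c')\ge\|c-x^*\|$, and $\mathcal L$ is $\sqrt{2\kappa}$-Lipschitz in $c$. If $y=c+\beta(c-c')$ and $c^+=y-\nabla f(y)/L$, then*

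$$\mathcal L(c^+,c)^2\le(1-\kappa^{-1/2})\,\mathcal L(c,c')^2.$$

*Proof.* Translate so that $x^*=0$ and $f(x^*)=0$. The first claim follows from strong convexity. Since $\|\nabla f\|^2\le2Lf$, the function $\sqrt{2f/\mu}$ is $\sqrt\kappa$-Lipschitz, which gives the second claim.

Put $\omega=\kappa^{-1/2}$, $v=\nabla f(y)$, $z=c'+(c-c')/\omega$ and $w=(1-\omega)z+\omega y$. Then $y-c=\omega(z-y)$, and hence

$$c+(c^+-c)/\omega=w-\omega v/\mu,\qquad\omega w=\omega y+(1-\omega)(y-c).$$

Using $f(c^+)\le f(y)-\|v\|^2/(2L)$ and the convexity of $\|\cdot\|^2$, we obtain

$$\begin{aligned}\tfrac\mu2\mathcal L(c^+,c)^2&\le f(y)-\omega\langle v,w\rangle+\tfrac\mu2\|w\|^2\\&\le(1-\omega)\big[f(y)+\langle v,c-y\rangle+\tfrac\mu2\|z\|^2\big]+\omega\big[f(y)-\langle v,y\rangle+\tfrac\mu2\|y\|^2\big].\end{aligned}$$

By convexity the first bracket is at most $\frac\mu2\mathcal L(c,c')^2$. By strong convexity the second is at most $0$. ∎

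**Lemma 6 (matroid intersection [26]).** *For two matroids on a finite set $E$ with rank functions $r_1$ and $r_2$, the largest size of a common independent set is $\min_{F\subseteq E}\big(r_1(E\setminus F)+r_2(F)\big)$.*
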